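\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Ball}{\mathcal{O}}
\newcommand{\Tol}{\mathcal{R}}
\newcommand{\Cyl}{\mathcal{C}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Solving Linear Programs with Imprecise Analog Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately a circuit with imprecise components can solve a linear program (LP) whose right hand side and solution are voltages. Our lower bounds cover all steady state circuits made of resistors of either sign, ideal diodes, operational amplifiers, comparators, switches and a fixed number of exact references. For a dual nondegenerate LP that is feasible for every right hand side we prove a dichotomy. If the constraint matrix is a network matrix, Dennis's circuit solves the LP with no precise component. Otherwise every circuit, of any size, has a steady state with error $\Omega(\delta)$ under a resistor tolerance $\delta$. With independent Gaussian errors of relative size $\sigma$, accuracy $\varepsilon\le\sigma$ then takes $\Theta(\sigma^2/\varepsilon^2)$ resistors, among circuits that stay uniquely solvable and nonsingular under a further change of size $\sigma$. The same bounds hold for every dual nondegenerate LP with a dual feasible basis that is not a network matrix.

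A two-phase clock removes the obstacle. For every rational LP we construct a polynomial-size network of capacitors, ideal diodes and switches that converges geometrically to an exact optimizer for all component values in any prescribed range. One capacitor must be large enough and must start at a low enough voltage. Leakage and stray capacitance are neglected.
\end{abstract}

\section{Introduction}

A linear Model Predictive Controller (MPC) with a piecewise linear cost solves, at every sample, a linear program (LP)
\begin{equation}\label{eq:lp}
\min_{x\in\reals^n}\ c^Tx\quad\text{s.t.}\quad Ax\le b,
\end{equation}
in which $A\in\reals^{m\times n}$ and $c$ are fixed and $b$ carries the measurements. Vichik and Borrelli~\cite{VB} proposed to do this with a network of resistors, negative resistors and diodes, whose steady state voltages are an optimizer. Their theorem assumes exact resistances. Their prototype used $1\%$ resistors and was accurate to $0.5\%$, a figure they regard as typical of analog electronics.

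Is this loss unavoidable? Digital circuits can be made reliable with unreliable parts at a logarithmic cost~\cite{vN}. One might hope that feedback, redundancy or internal logic would similarly give accuracy $\varepsilon$ from $1\%$ resistors at a cost polynomial in $\log(1/\varepsilon)$. We answer this question for dual nondegenerate LPs of the two kinds named in the abstract, with voltages as inputs and outputs and a fixed number of exact references.

For circuits that deliver their answer as a steady state, the loss is unavoidable. The worst-case error is proportional to the resistor tolerance, with a constant that does not depend on the circuit (Theorem~\ref{th:worst}). Among dual nondegenerate LPs that are feasible for every $b$, the only exceptions are the network problems that Dennis solved in 1959. Against Gaussian errors, plain averaging is optimal up to a constant factor among circuits that are well posed and regular, in a sense defined below (Theorem~\ref{th:random}). The reason is a symmetry. Diodes, amplifiers and comparators see only the \emph{order} of the node potentials. The voltage axis can therefore be stretched unevenly, and the resistor errors absorb the stretch.

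A circuit that alternates between two connections does not have this symmetry. We give one that needs no amplifier and no matched components. With ideal diodes, no stray effects and a suitable cost capacitor, it solves any rational LP exactly, at a geometric rate independent of $b$ (Theorem~\ref{th:switched}).

Section~\ref{sec:prev} reviews earlier work and Section~\ref{sec:model} defines the class of circuits. The accuracy limits are proved in Section~\ref{sec:limits}. Section~\ref{sec:switched} constructs and analyzes the switched circuit. Section~\ref{sec:ex} gives two examples and Section~\ref{sec:concl} concludes.

\section{Previous works}\label{sec:prev}

\subsection{Electrical networks for optimization}

Dennis~\cite{Dennis} solved network LPs with sources and diodes, and general LPs with the help of ideal DC transformers. Tank and Hopfield~\cite{TH}, Kennedy and Chua~\cite{KC} and Vichik and Borrelli~\cite{VB} store the matrix $A$ in resistances. The switched-capacitor solvers of~\cite{RV} store it in capacitance ratios. Recent work synthesizes circuits for thousands of variables~\cite{Khoja} and runs MPC on analog hardware~\cite{Ramesh}. Both of these papers name component tolerances as a limit on accuracy; see also the survey~\cite{Ulmann}.

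\subsection{Accuracy with imprecise components}

Classical sensitivity theory gives invariants and bounds for the first-order sensitivities of linear networks~\cite{Schoeffler,KuhLau,Swamy}. The square root law for averaging is familiar from device matching~\cite{Pelgrom}. Sarpeshkar~\cite{Sarpeshkar} argued from device models that analog precision has a polynomial cost. We know of no earlier lower bound for finite errors that covers every topology, including active and nonlinear ones, and of no converse to Dennis's construction.

Switching is known to defeat mismatch in particular operations. Examples are dynamic element matching~\cite{Plassche}, ratio-independent doubling~\cite{Li}, and switched-capacitor converters, which act as DC transformers when unloaded~\cite{Seeman}. Section~\ref{sec:switched} builds on this principle. The difficulty there is that a cost function loads the network, and a loaded converter is no longer exact.

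Our proofs borrow several ideas. Shifting a configuration in two opposite directions comes from Pfister's proof of the Mermin--Wagner theorem~\cite{Pfister}. The energy estimate in Section~\ref{sec:switched} is of a type standard for projection methods~\cite{BB}. Raising a cost level from below goes back to Morrison~\cite{Morrison}.

\section{Electric circuits with imprecise components}\label{sec:model}

\subsection{Circuit model}

A circuit has finitely many nodes with potentials $v$. The ground node has potential $0$. Four kinds of branches are distinguished, and each may join any two nodes.
\begin{itemize}
\item The $m$ \emph{inputs} are exact voltage sources, one for each $b_i$. Their voltages are $b(v)$.
\item The $n$ \emph{outputs} are voltmeters, with readings $y(v)$.
\item The $n_r\ge0$ \emph{references} are exact voltage sources. Their voltages $r(v)$ have fixed values $r$, chosen by the designer.
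\item The $N$ \emph{resistors} have voltages $\Delta_ev$, currents $j_e$ and resistances $R_e\ne0$ of either sign.
\end{itemize}

All other elements are ideal. Let $\ord v$ be the order of the nodes by potential, including ties. A diode either has tied terminals and a nonnegative current, or is reverse biased and carries no current. An operational amplifier draws no input current, and either its inputs are tied or its output is tied to a rail. A switch driven by comparators either ties two nodes or carries no current, according to $\ord v$. A current source fixes a current. At steady state a capacitor carries no current and an inductor ties its terminals.

Once $\ord v$ is given, these laws and Kirchhoff's current law restrict only the currents. Eliminating all currents except $j$ gives
\begin{equation}\label{eq:ss}
b(v)=b,\qquad r(v)=r,\qquad \Delta_ev=R_ej_e\ \ (e=1,\dots,N),\qquad j\in\mathcal J(\ord v).
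\end{equation}
For each order $\pi$, the set $\mathcal J(\pi)$ is a finite union of sets described by linear equations and weak or strict linear inequalities. It does not depend on $b$ or $R$. From now on a \emph{circuit} is any system of this form, and a \emph{steady state} is a solution $(v,j)$. We write $w=(b,y)$ for its input--output vector. The nominal resistances are $\bar R$, the norm $|\cdot|$ is Euclidean, and
\[
\Tol(R,\delta)=\{R':\ |R'_e-R_e|\le\delta|R_e|\text{ for all }e\}.
\]

\begin{remark}
The model contains all the elements used in~\cite{VB}, with arbitrary feedback and arbitrary logic on comparator outputs. An imprecise supply voltage counts as a resistor with the formal value $j_e=1$. Transformers and voltage amplifiers with an exactly prescribed gain are excluded, apart from the follower, because they are themselves precision components.
\end{remark}

\subsection{Network matrices}

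A \emph{tension space} is the set of all vectors of potential differences on the edges of a directed graph, with loops and parallel edges allowed. Deleting coordinates of a tension space gives a tension space. So does setting some coordinates to zero and then deleting them, since this contracts the corresponding edges.

We call $A$ a \emph{network matrix} if $\{(Ax,x):x\in\reals^n\}$ is a tension space. Equivalently, the variables are the edges of a directed forest and every row of $A$ is the signed incidence vector of a path. This is the transpose of the convention in~\cite{Schrijver}. All entries of a network matrix are $0$ or $\pm1$.

\subsection{Stretching a steady state}

Mark on the real line the potentials of the terminals of all inputs, outputs and references. The intervals between consecutive marked values are called \emph{gaps}. There are fewer than $2(m+n+n_r)$ of them, whatever the size of the circuit.

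Let $\ell_k$ be the length of gap $k$. Its \emph{cut vector} $\chi_k\in\{0,\pm1\}^{m+n+n_r}$ has one entry for each input, output and reference. The entry is the sign of the branch voltage if the branch spans the gap, and zero otherwise. Thus
\begin{equation}\label{eq:cuts}
(w,r)=\sum_k\ell_k\chi_k .
\end{equation}

\begin{lemma}[Stretching]\label{lem:stretch}
Let $(v,j)$ be a steady state for the resistances $R$. Suppose that $|\zeta_k|\le\ell_k$ and $\sum_k\zeta_k\chi_k=(\chi,0)$. For $|t|<1$ let $F_t:\reals\to\reals$ be continuous, with $F_t(0)=0$, slope $1+t\zeta_k/\ell_k$ on gap $k$, and slope $1$ elsewhere. Then $(F_t(v),j)$ is a steady state with input--output vector $w+t\chi$, for resistances
\[
R_e(t)=R_e(1+tX_e),\qquad |X_e|\le1,
\]
where $X_e$ does not depend on $t$.
\end{lemma}

\begin{proof}
The function $F_t$ is strictly increasing, so $\ord v$ does not change. Gap $k$ gets length $\ell_k+t\zeta_k$. By~\eqref{eq:cuts} the references are preserved and $w$ moves by $t\chi$. If $\Delta_ev\ne0$, this voltage is multiplied by an average of slopes of $F_t$, which has the form $1+tX_e$. If $\Delta_ev=0$, then $j_e=0$ and we take $X_e=0$.
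\end{proof}

We denote this operation by $S_t$.

\section{Analysis of the steady state accuracy}\label{sec:limits}

\subsection{Accuracy limits}

\begin{assumption}[Dual nondegeneracy]\label{as:1}
The set $\Lambda=\{\lambda\ge0:A^T\lambda=-c\}$ is not empty. For each $\lambda\in\Lambda$, the rows of $A$ with $\lambda_i>0$ span $\reals^n$.
\end{assumption}

A \emph{dual feasible basis} is a set $B$ of $n$ independent rows that supports a point of $\Lambda$. By complementary slackness, every feasible $b$ has a unique optimizer $x^*(b)$. It equals $A_B^{-1}b_B$ whenever $B$ is dual feasible and this point is feasible. Hence $x^*$ is continuous, piecewise linear and positively homogeneous. The \emph{error} of a steady state is $|y-x^*(b)|$.

\begin{assumption}\label{as:2}
At least one of the following holds.
\begin{enumerate}
\item[(a)] For some dual feasible basis $B$, the matrix $A_B$ is not a network matrix.
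\item[(b)] The LP is feasible for every $b$, and $A$ is not a network matrix.
\end{enumerate}
\end{assumption}

Case (a) holds as soon as a dual feasible basis has an entry other than $0$ or $\pm1$. Below, $\Ball$ is an open ball of feasible inputs inside the unit ball. It depends only on the LP and is specified in Lemma~\ref{lem:target}.

\begin{theorem}[Bounded errors]\label{th:worst}
Let Assumption~\ref{as:1} hold.
\begin{enumerate}
\item[(i)] (Dennis) If $A$ is a network matrix, a circuit of diodes and current sources has a steady state for every feasible $b$, and all its steady states have zero error. This remains true under small errors in the current sources.
\item[(ii)] If Assumption~\ref{as:2} holds, there are $a,\delta_0>0$, depending only on the LP and $n_r$, with the following property. Let a circuit have a steady state at $\bar R$ for every $b\in\Ball$, and let $0<\delta\le\delta_0$. Then for some $b\in\Ball$ and $R\in\Tol(\bar R,\delta)$ it has a steady state with error at least $a\delta$.
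\end{enumerate}
\end{theorem}

Next let $R_e=\bar R_e(1+\sigma\xi_e)$ with independent standard normal $\xi_e$, as in the simulation of~\cite{VB}. Call $R$ \emph{well posed} if there is at most one steady state for every $b\in\Ball$ and every $R'\in\Tol(R,\sigma)$. The circuit \emph{succeeds} at $b$ if $R$ is well posed and there is a steady state for $(b,R)$ with error at most $\varepsilon$.

Fix a partition of each $\mathcal J(\pi)$ into finitely many relatively open polyhedra $M$, on each of which every $j_e$ has constant sign ($-$, $0$ or $+$). A pair $(\pi,M)$ is a \emph{mode}. Let $V_\pi$ be the relatively open polyhedron of potentials with $\ord v=\pi$ and $r(v)=r$. The small-signal equations of the mode are
\begin{equation}\label{eq:frozen}
b(\dot v)=0,\qquad \Delta_e\dot v=R'_e\,\dot\jmath_e\ \text{ for all }e,\qquad \dot v\text{ parallel to }V_\pi,\quad \dot\jmath\text{ parallel to }M .
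\end{equation}
A steady state for $R$ is \emph{regular} if, for every $R'\in\Tol(R,\sigma)$, the equations~\eqref{eq:frozen} of its mode have only the zero solution. In words, a further error of size $\sigma$ cannot make the linearized circuit singular. The circuit \emph{succeeds regularly} if it succeeds and its steady state is regular.

\begin{theorem}[Random errors]\label{th:random}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. There are $a,p_0,\sigma_0>0$, depending only on the LP and $n_r$, such that the following hold for $0<\sigma\le\sigma_0$.
\begin{enumerate}
\item[(i)] If a circuit with $N\ge1$ resistors succeeds regularly with probability at least $1-p_0$ at each $b\in\Ball$, then $\varepsilon\ge a\sigma/\sqrt N$.
\item[(ii)] In case (a), if it succeeds with probability at least $1/2$ at each $b\in\Ball$, then $\varepsilon\ge a\sigma/N$. Regularity is not required.
\item[(iii)] For each $p>0$ there is $K_p$, depending only on $p$ and the LP, with the following property. For every $0<\varepsilon\le\sigma$, some circuit with no references and at most $K_p\sigma^2/\varepsilon^2$ resistors succeeds regularly with probability at least $1-p$ at each feasible $b$ with $|b|\le1$.
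\end{enumerate}
\end{theorem}

\begin{remark}
Like the equivalence theorem of~\cite{VB}, Theorem~\ref{th:worst} judges a circuit by all its steady states. A circuit that stores the result of an earlier calibration has many steady states and may avoid the bad ones. Its accuracy then comes from its history.
\end{remark}

The lower bounds are proved in three steps. We first describe the directions in which $w$ can move both ways without creating an error. We then show that every circuit can be stretched in some other direction. Finally we bound the probability lost by stretching. In this section $K$ denotes constants that depend only on the LP and $n_r$.

\subsection{A stretch that creates an error}

\begin{lemma}[Error-free directions]\label{lem:target}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. There are a Lipschitz, positively homogeneous map $\hat x:\reals^m\to\reals^n$, a subspace $L_b\subseteq\reals^m$, and a ball $\Ball$ centered in $L_b$ on which $\hat x=x^*$, such that
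\[
L=\{(d,\hat x(d)):d\in L_b\}\quad\text{and}\quad \Err(b,y)=|y-\hat x(b)|
\]
have these properties.
\begin{enumerate}
\item[(1)] $L$ is a subspace but not a tension space.
\item[(2)] $\Err$ is invariant under translations by $L$.
\item[(3)] If $\Err(w)=\Err(-w)=0$, then $w\in L$.
\end{enumerate}
In case (a) the map $\hat x$ is linear.
\end{lemma}

\begin{proof}
In case (a) take $\hat x(b)=A_B^{-1}b_B$ and $L_b=\reals^m$. Choose $\Ball$ in the nonempty open cone where $\hat x(b)$ satisfies the constraints outside $B$ strictly. Properties (2) and (3) are immediate. Deleting from $L$ the coordinates $b_i$ with $i\notin B$ leaves $\{(A_Bx,x)\}$, which is not a tension space. This proves (1).

Otherwise (b) holds. Take $\hat x=x^*$ and $L_b=\operatorname{range}A$, and let $\Ball$ be the unit ball. We have $x^*(0)=0$ and $x^*(b+Ax)=x^*(b)+x$. Hence $L=\{(Ax,x)\}$, and (1) and (2) hold.

For (3), suppose $x^*(\pm d)=\pm y$. By duality $c^Tx^*(d)=\max_{\lambda\in\Lambda}(-\lambda^Td)$, so $\lambda^Td$ is constant on $\Lambda$. The set $\Lambda$ contains a strictly positive point: start at a vertex, make its zero entries slightly positive, and correct its $n$ positive entries. Therefore $d\perp\ker A^T$. Thus $d=Ax$ for some $x$, and $y=x$.
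\end{proof}

Invariance, homogeneity and the Lipschitz property give
\begin{equation}\label{eq:growth}
\Err(w+t\chi)\ge t\,\Err(\chi)-K\dist(w,L)\qquad(t\ge0).
\end{equation}

\begin{lemma}[Existence of a harmful stretch]\label{lem:dir}
There are $\gamma,\kappa>0$ and a finite list of pairs $(\zeta,\chi)$ with $\Err(\chi)\ge\kappa$, all depending only on the LP and $n_r$, with the following property. For every $r$ there is $w_0=(b_0,\hat x(b_0))\in L$ such that each steady state with $|w-w_0|\le\gamma$ satisfies the hypotheses of Lemma~\ref{lem:stretch} for some pair in the list. The point $b_0$ lies in the ball concentric with $\Ball$ of half its radius.
\end{lemma}

\begin{proof}
Call a gap \emph{long} if $\ell_k\ge\gamma$, where $\gamma$ will be chosen below. The \emph{type} of a steady state is its sequence of cut vectors together with its set of long gaps. The possible types form a finite set that depends only on $m$, $n$ and $n_r$.

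For a type, let $T$ be the span of the cut vectors of the long gaps, and put $T_0=\{\chi:(\chi,0)\in T\}$. Merge the marked potentials that are not separated by a long gap. The inputs, outputs and references form a graph on the merged classes. Assigning potentials to the classes amounts to assigning arbitrary real increments to the long gaps, so $T$ is the tension space of this graph. Contracting the references shows that $T_0$ is a tension space. Hence $T_0\ne L$.

Consider a type with $T_0\subseteq L$. If a steady state of this type has $|w-w_0|\le\gamma$, then~\eqref{eq:cuts} gives
\begin{equation}\label{eq:near}
\dist((w_0,r),T)\le K\gamma .
\end{equation}
The seminorm $\chi\mapsto\dist((\chi,0),T)$ has kernel $T_0$. So the difference of two solutions $w_0$ of~\eqref{eq:near} is within $K\gamma$ of $T_0$. Since $T_0$ is a proper subspace of $L$, the solutions occupy a fraction $O(\gamma)$ of any fixed ball of $L$, uniformly in $r$.

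Fix a ball of $L$ whose inputs lie in the half of $\Ball$ described in the statement. For small $\gamma$, independent of $r$, it contains a point $w_0$ that violates~\eqref{eq:near} for every type with $T_0\subseteq L$.

Every steady state within $\gamma$ of $w_0$ now has a type with $T_0\not\subseteq L$. For each such type fix $\zeta$, supported on the long gaps, with $\sum_k\zeta_k\chi_k=(\chi,0)$ and $\chi\notin L$. Scale it so that $|\zeta_k|\le\gamma$, which gives $|\zeta_k|\le\ell_k$. By property (3) its sign can be chosen so that $\Err(\chi)>0$. Let $\kappa$ be the least of these finitely many values.
\end{proof}

\subsection{Bounded errors}

\begin{proof}[Proof of Theorem~\ref{th:worst}]
(i) Put a current source $c_j$ on edge $j$ of the forest and read $x_j$ across it. Join the ends of path $i$ by the input $b_i$ in series with a diode, whose current is $\lambda_i$. With the proper orientations, Kirchhoff's laws and the diode laws read
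\[
Ax\le b,\qquad\lambda\ge0,\qquad\lambda^T(b-Ax)=0,\qquad c+A^T\lambda=0 .
\]
These are the optimality conditions of~\eqref{eq:lp}. Every dual feasible basis has strictly positive multipliers and keeps them under a small change of $c$. Such a change therefore leaves $x^*$ unchanged.

(ii) Take a nominal steady state with input $b_0$. Its error is $|w-w_0|$. If this is at least $a\delta$, we are done. Otherwise $|w-w_0|<a\delta\le\gamma$ for small $\delta_0$, and Lemma~\ref{lem:dir} applies. The stretch $S_\delta$ gives a steady state with resistances in $\Tol(\bar R,\delta)$. For small $\delta_0$ its input is in $\Ball$. By~\eqref{eq:growth} its error is at least $(\kappa-Ka)\delta$. Choose $a=\kappa/(K+1)$.
\end{proof}

\subsection{Random errors}

We first transfer the probability law from the resistances to the steady states. In a mode $(\pi,M)$ let $E=\{e:j_e\ne0\}$. We keep only modes in which $E$ is also the set of resistors with nonzero voltage, since the others contain no steady state. The steady states of the mode, together with their resistances, are parametrized by
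\[
z=(v,\,j,\,(R_e)_{e\notin E})\in Z=V_\pi\times M\times(\reals\setminus\{0\})^{N-|E|}.
\]
Define the smooth map $\Phi(z)=(b(v),R)$, where $R_e=\Delta_ev/j_e$ for $e\in E$. Call $z$ \emph{unique} if $\Phi(z)$ has only one steady state. All sets used below are semialgebraic, and hence measurable.

By Sard's theorem, for almost every $(b,R)$ the derivative of $\Phi$ is onto at every preimage. If $\dim Z>m+N$, such a preimage lies on a fiber of positive dimension and is not unique. Up to a null set of pairs $(b,R)$, unique points therefore lie in modes with $\dim Z=m+N$ and have $\det\Phi'\ne0$. We keep only these modes.

For $e\in E$ we have $dR_e=(\Delta_e\,dv-R_e\,dj_e)/j_e$. Thus, in affine coordinates,
\[
|\det\Phi'|=|D(R)|\Big/\prod_{e\in E}|j_e| .
\]
Here $D(R')$ is the determinant of the system~\eqref{eq:frozen}, which is square once its trivial rows $e\notin E$ are dropped. Each resistance occurs in at most one row, so $D$ is affine in each resistance separately.

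Let $\varphi$ be the Gaussian density of $R$. On the unique points of all modes define the measure
\[
d\mu=\varphi(R)\,|\det\Phi'|\,dz .
\]
By the change of variables formula, $\Phi$ carries $\mu$ to $db\,\varphi(R)\,dR$, restricted to the pairs with exactly one steady state.

\begin{lemma}[Cost of a stretch]\label{lem:cost}
Let $\sigma\le1$. Let $G$ be a set of unique points with $D(R)\ne0$ that all admit the same stretch $\zeta$ and satisfy
\begin{equation}\label{eq:norm}
\sum_e(R_e/\bar R_e)^2\le4N .
\end{equation}
There are functions $\psi_z\ge0$ such that, for $|t|\le\sigma/2$, we have $\mu(S_tG)=\int_G\psi_z(t)\,d\mu(z)$ whenever $S_tG$ consists of unique points. They satisfy
\begin{equation}\label{eq:two}
\psi_z(t)\psi_z(-t)\ge e^{-4Nt^2/\sigma^2}(1-t^2)^{m+N}\,\frac{|D(R(t))D(R(-t))|}{D(R)^2}.
\end{equation}
If $z$ is regular, the last fraction is at least $(1-t^2/\sigma^2)^N$.
\end{lemma}

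\begin{proof}
The map $S_t$ preserves the mode, the currents and $(R_e)_{e\notin E}$. On $V_\pi$ use three groups of coordinates:
\begin{itemize}
\item the vector of gap lengths, which the references confine to an affine subspace;
\item for each gap $k$, the distances from its lower end of the $\nu_k$ distinct potentials strictly inside it;
\item the distances of the remaining unmarked potentials from the nearest marked one.
\end{itemize}
Then $S_t$ translates the first group, multiplies the coordinates inside gap $k$ by $1+t\zeta_k/\ell_k$, and fixes the third group. It is injective and its derivative is triangular. The formula for $\mu(S_tG)$ follows, with
\[
\psi_z(t)=\frac{\varphi(R(t))}{\varphi(R)}\cdot\frac{|D(R(t))|}{|D(R)|}\cdot\prod_k(1+t\zeta_k/\ell_k)^{\nu_k}.
\]
We have $\sum_k\nu_k\le\dim Z=m+N$. In the product of the two Gaussian factors the terms linear in $t$ cancel:
\[
\frac{\varphi(R(t))\varphi(R(-t))}{\varphi(R)^2}=\exp\Big(-\frac{t^2}{\sigma^2}\sum_eX_e^2\frac{R_e^2}{\bar R_e^2}\Big).
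\]
With~\eqref{eq:norm} this proves~\eqref{eq:two}.

If $z$ is regular, $D$ has constant sign on $\Tol(R,\sigma)$, say positive. For $s\in\{\pm1\}^N$ let $D_s>0$ be its value at the corner $(R_e(1+\sigma s_e))_e$. Since $D$ is affine in each variable,
\[
D(R(t))=2^{-N}\sum_sD_s\prod_e(1+s_etX_e/\sigma).
\]
All terms are positive, so the Cauchy--Schwarz inequality gives
\[
D(R(t))D(R(-t))\ge\Big(2^{-N}\sum_sD_s\Big)^2\prod_e(1-t^2X_e^2/\sigma^2)\ge D(R)^2(1-t^2/\sigma^2)^N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:random}(i) and (ii)]
Put $\tau=\sigma/(2\sqrt N)$. We may assume $\varepsilon\le a_1\tau$ for a small constant $a_1$, since otherwise both bounds hold. Take $b_0$ from Lemma~\ref{lem:dir} and define the cylinders
\[
\Cyl(s,\eta)=\{b_0+d+d':\ d\in L_b,\ d'\perp L_b,\ |d|\le s,\ |d'|\le\eta\}.
\]
Let $\Cyl=\Cyl(s,a_1\tau)$. A steady state with input in $\Cyl$ and $\Err(w)\le\varepsilon$ satisfies
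\[
\dist(w,L)\le Ka_1\tau,\qquad |w-w_0|\le K(s+a_1\tau).
\]
Choose the constants $s$ and $a_1\le1$ small, and then $\sigma_0$ small, so that the following hold for every such state.
\begin{itemize}
\item We have $|w-w_0|\le\gamma$, so Lemma~\ref{lem:dir} supplies a stretch.
\item By~\eqref{eq:growth}, the error after $S_\tau$ is at least $(\kappa-Ka_1)\tau>\varepsilon$.
\item The inputs after $S_{\pm\tau}$ lie in $\Cyl'=\Cyl(2s,K\tau)\subseteq\Ball$.
\item The inputs after $S_t$ lie in $\Ball$ for all $|t|\le\sigma/2$.
\end{itemize}
We also require $\sigma_0^2\le\min\{1/4,1/(m+1)\}$ and $p_0\le1/2$. With $s$ and $a_1$ now fixed, $\vol\Cyl'\le K\vol\Cyl$.

Condition~\eqref{eq:norm} can fail only if $|\xi|^2>N/\sigma^2$. By Markov's inequality this has probability at most $\sigma^2\le1/4$. Consider the successful points, regular ones in part (i), that have input in $\Cyl$ and satisfy~\eqref{eq:norm}. Their measure is at least $\frac14\vol\Cyl$. The list in Lemma~\ref{lem:dir} is finite, so one pair $(\zeta,\chi)$ serves a subset $G$ with
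\begin{equation}\label{eq:mass}
\mu(G)\ge\vol\Cyl/K .
\end{equation}
By well-posedness, $S_tG$ consists of unique points for $|t|\le\sigma/2$.

\emph{Part (i).} Lemma~\ref{lem:cost} and Bernoulli's inequality give, on $G$,
\[
\psi_z(\tau)\psi_z(-\tau)\ge e^{-1}\cdot\tfrac34\cdot\tfrac34>\tfrac15 .
\]
The circuit fails at every point of $\Phi(S_\tau G)$, so $\mu(S_\tau G)\le p_0\vol\Cyl'$. Also $\mu(S_{-\tau}G)\le\vol\Cyl'$. By the Cauchy--Schwarz inequality,
\[
\tfrac15\,\mu(G)^2\le\Big(\int_G\sqrt{\psi_z(\tau)\psi_z(-\tau)}\,d\mu\Big)^2\le\mu(S_\tau G)\,\mu(S_{-\tau}G)\le p_0(\vol\Cyl')^2 .
\]
For a small enough constant $p_0$ this contradicts~\eqref{eq:mass}. Hence $\varepsilon>a_1\tau$.

\emph{Part (ii).} Here $L_b=\reals^m$, so $\vol\Cyl$ is a constant, and $\Err$ is the norm of a linear map. Put $h=\sigma/2$. A point with input--output vector $w'$ lies in $S_tG$ only if $\Err(w'-t\chi)\le\varepsilon$. This confines $t$ to an interval of length at most $2\varepsilon/\kappa$. By Fubini's theorem,
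\begin{equation}\label{eq:fub}
\int_G\int_{-h}^h\psi_z(t)\,dt\,d\mu=\int_{-h}^h\mu(S_tG)\,dt\le\frac{2\varepsilon}{\kappa}\vol\Ball .
\end{equation}
For $|t|\le h$ we have $e^{-4Nt^2/\sigma^2}\ge(1-4t^2/\sigma^2)^N$. So~\eqref{eq:two} gives $\psi_z(t)\psi_z(-t)\ge|Q(t)|$, where $Q$ is a polynomial of degree at most $k=6N+2m$ with $Q(0)=1$.

The even trigonometric polynomial $\Theta(\theta)=Q(h\cos\theta)\sin^2\theta$ has degree at most $k+2$, and $\max|\Theta|\ge1$. Bernstein's inequality says that $|\Theta'|\le(k+2)\max|\Theta|$. Hence $|\Theta|\ge1/2$ on a subinterval of $[0,\pi]$ of length $1/(2k+4)$. By the inequality of arithmetic and geometric means,
\[
\int_{-h}^h\psi_z\,dt\ge\int_{-h}^h|Q|^{1/2}dt=h\int_0^\pi|\Theta|^{1/2}d\theta\ge\frac{h}{3(k+2)} .
\]
Together with~\eqref{eq:mass} and~\eqref{eq:fub}, this gives $\varepsilon\ge a\sigma/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:random}(iii)]
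A continuous piecewise linear function on a closed convex set with nonempty interior is a maximum of minima of its linear pieces~\cite{Ovch}. Apply this to each coordinate of $x^*$ on the cone of feasible $b$. Ground the inputs. Compute each linear piece with inverters followed by an inverting summing amplifier. Take the maxima and minima with comparators and switches.

This circuit has a fixed number $N_0$ of resistors. For positive resistances, both~\eqref{eq:ss} and~\eqref{eq:frozen} are solved uniquely, stage by stage. If all relative resistance errors are at most $\delta\le1/2$ and $|b|\le1$, the error is at most $K\delta$.

Replace each resistor by a chain of $k$ nominally equal ones. The relative error of a chain is Gaussian with standard deviation $\sigma/\sqrt k$. Take $k=\lceil K'\sigma^2/\varepsilon^2\rceil$ and $\sigma_0\le1/8$. For $K'$ large in terms of $p$ and the LP, two things hold for all $N_0$ chains with probability at least $1-p$. The relative error of the chain is at most $\min\{1/4,\varepsilon/K\}$. The sum of $|R_e|$ over the chain is at most twice its nominal value. Every chain then has positive resistance throughout $\Tol(R,\sigma)$, and the circuit succeeds regularly.
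\end{proof}

\begin{remark}
In MPC the inputs are the measured states, and not all the entries of $b$. The lower bound proofs for case (a) apply unchanged, with $L$ translated, to any target map that is affine on a ball of inputs with a gain matrix that is not a network matrix. They therefore cover every piecewise affine control law that has a gain other than $0$ or $\pm1$ on a full-dimensional region.
\end{remark}

\section{Switched circuit for solving linear programs}\label{sec:switched}

Assumptions~\ref{as:1} and~\ref{as:2} are not used in this section. Let $A$ and $c$ be rational. We first make all coefficients small integers without rescaling $b$.

Scale $c$ to an integer vector. Let $k$ be a common denominator of $A$, add variables $x'$ with $x=kx'$, and write the constraints as $(kA)x'\le b$. Introduce the successive doubles of each variable as new variables, and expand every coefficient in binary. Write each new equation as two inequalities with zero right hand side. Drop zero rows. If $c=0$, add a nonnegative variable with unit cost.

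The result is an equivalent LP of polynomial size with coefficients in $\{0,\pm1,\pm2\}$. We denote it again by~\eqref{eq:lp}, and we set $A_{0j}=c_j$.

\subsection{Constraints and cost function}

For each row $i=0,\dots,m$ and variable $j$ take $|A_{ij}|$ floating capacitors. Their capacitances form a positive diagonal matrix $C$, and their voltages form a vector $u$. Let $h_i$ have the entry $\operatorname{sign}A_{ij}$ at the capacitors of row $i$ and variable $j$, and zero at the capacitors of other rows. If every capacitor of variable $j$ has voltage $x_j$, we write $u=u(x)$. Then $h_i^Tu(x)=\sum_jA_{ij}x_j$.

During the \emph{constraint phase}, the capacitors of row $i\ge1$ are switched into a series loop with a diode and the source $b_i$. They are oriented by the signs in $h_i$. The loop of row $0$ has, in place of a source, a \emph{cost capacitor} $C_0$ with voltage $U$. The violations are
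\[
\rho_i=\max\{h_i^Tu-b_i,0\}\quad(i\ge1),\qquad\rho_0=\max\{h_0^Tu-U,0\}.
\]
The switches of loop $i$ have total resistance $R_i>0$, and the diode passes the current $\rho_i/R_i$.

Put $s_i=h_i^TC^{-1}h_i$. Put $\tilde s_0=s_0+1/C_0$, and $\tilde s_i=s_i$ for $i\ge1$. Each violation decays at the rate $\tilde s_i/R_i$. In a phase of length $t_1$, loop $i$ therefore passes the charge
\begin{equation}\label{eq:charge}
q_i=(1-e^{-\tilde s_it_1/R_i})\,\rho_i/\tilde s_i ,
\end{equation}
where $\rho_i$ is the violation at the start. The phase ends at
\begin{equation}\label{eq:phase1}
u'=u-\sum_{i=0}^mq_iC^{-1}h_i,\qquad U^+=U+q_0/C_0 .
\end{equation}

\subsection{Connecting the loops}

During the \emph{sharing phase}, of length $t_2$, the capacitors of each variable are connected in parallel, each through a switch with its own positive resistance. The cost capacitor is idle. Thus $C\dot u=-Yu$, where $Y$ is symmetric and positive semidefinite with kernel $\{u(x):x\in\reals^n\}$. The cycle ends at
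\begin{equation}\label{eq:phase2}
u^+=Pu',\qquad P=\exp(-t_2C^{-1}Y).
\end{equation}
The two phases alternate. The LP data enter only through the numbers and orientations of the capacitors. The model has no leakage, stray capacitance or diode offset.

\begin{theorem}[Exact solution with imprecise components]\label{th:switched}
Fix $\beta>0$ and any compact ranges of positive values for the capacitances in $C$, the switch resistances and the phase lengths. There are $C^{\rm crit}$, $U^{\rm crit}$ and $a>0$ with the following property. Let the components take any constant values in these ranges. Let $|b|\le\beta$ and suppose that~\eqref{eq:lp} has an optimizer. If
\[
C_0\ge C^{\rm crit},\qquad U(0)\le U^{\rm crit},\qquad |u(0)|\le\beta,
\]
then $u$ converges to $u(x^*)$ for an optimizer $x^*$, and $U$ converges to the optimal cost. The error after $k$ cycles is $O(e^{-ak/C_0})$, uniformly in $b$ and in the component values, for given $C_0$ and $U(0)$.
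\end{theorem}

The circuit can rest at any feasible $x$ with $c^Tx\le U$. We must therefore show that $U$, which only rises, never passes the optimal cost. We first prove that every cycle dissipates energy, and then exclude the overshoot.

\subsection{Convergence to the optimizer}

Use the norm $\|u\|^2=u^TCu$. The vectors $C^{-1}h_i/\sqrt{s_i}$ are orthonormal, because the $h_i$ have disjoint supports. Let $\Pi$ be the orthogonal projection onto the complement of $\{u(x)\}$. The map $P$ is self-adjoint, fixes every $u(x)$, and strictly contracts the complement.

Put $\omega=1/(C_0s_0)$ and assume $\omega\le1$, so that $\tilde s_0\le2s_0$. By compactness there is $\theta\in(0,1]$, depending only on the LP and the ranges, with
\begin{equation}\label{eq:theta}
\theta\rho_i/s_i\le q_i\le\rho_i/\tilde s_i,\qquad\|P\Pi u\|^2\le(1-\theta)\|\Pi u\|^2 .
\end{equation}

Let $J^*$ be the optimal cost, and let $d$ be the distance from $u$ to $\{u(x):x\text{ optimal}\}$. Define
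\[
g=\frac{J^*-U}{\sqrt{s_0}},\qquad W=d^2+C_0(J^*-U)^2=d^2+\frac{g^2}{\omega},\qquad \res(u,U)^2=\|\Pi u\|^2+\sum_{i=0}^m\frac{\rho_i^2}{s_i}.
\]
Hoffman's theorem~\cite{Hoffman} bounds the distance to a nonempty polyhedron by a constant times the violation of its constraints. The constant does not depend on the right hand side. The norms involved are uniformly equivalent over the ranges, so
\begin{equation}\label{eq:hoff}
d\le H\res(u,J^*),
\end{equation}
where $H\ge1$ depends only on $A$, $c$ and the ranges.

\begin{lemma}[Dissipation]\label{lem:diss}
Let $\bar u$ be the optimal point nearest to $u$. For every $U$,
\[
W^+\le\|u^+-\bar u\|^2+C_0(J^*-U^+)^2\le W-\tfrac{\theta}{3}\res(u,U)^2 .
\]
\end{lemma}

\begin{proof}
The first inequality holds by the definition of $d$. Let $\alpha=\sum_iq_i\rho_i$. By~\eqref{eq:phase1},
\[
\|u'-\bar u\|^2+C_0(J^*-U^+)^2=W-2\sum_iq_ih_i^T(u-\bar u)-2q_0(J^*-U)+\sum_iq_i^2\tilde s_i .
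\]
We have $h_i^T\bar u\le b_i$ for $i\ge1$ and $h_0^T\bar u=J^*$. So the two middle terms add up to at most $-2\alpha$. By~\eqref{eq:theta} the last term is at most $\alpha$, and also $\|u'-u\|^2\le\alpha$. The sharing phase reduces $\|u'-\bar u\|^2$ by at least $\alpha'=\theta\|\Pi u'\|^2$. The total decrease is thus at least $\alpha+\alpha'$. Finally,
\[
\res(u,U)^2\le2\|\Pi u'\|^2+2\|u'-u\|^2+\alpha/\theta\le3(\alpha+\alpha')/\theta .\qedhere
\]
\end{proof}

\begin{lemma}[No overshoot]\label{lem:cone}
Let $\Gamma=12H^2/\theta$ and $\omega\le1/(\Gamma(\Gamma+1))$. If $d\le\Gamma g$, then $d^+\le\Gamma g^+$.
\end{lemma}

\begin{proof}
Note that $g\ge0$. Compare the actual cycle with one that starts from $(u,J^*)$. By Lemma~\ref{lem:diss} and~\eqref{eq:hoff}, the latter ends at distance at most
\[
\big(1-\theta/(3H^2)\big)^{1/2}d\le(1-2/\Gamma)\,d
\]
from the optimal set. The two cycles differ only in $q_0$, and by~\eqref{eq:charge} the difference is at most $(J^*-U)/s_0$. Their values of $u^+$ are therefore within $g$ of each other. Hence
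\[
d^+\le(1-2/\Gamma)d+g\le(\Gamma-1)g .
\]
Since $|h_0^Tu-J^*|=|h_0^T(u-\bar u)|\le\sqrt{s_0}\,d$, we have
\begin{equation}\label{eq:rho0}
g-d\le\rho_0/\sqrt{s_0}\le g+d .
\end{equation}
Consequently
\[
g^+=g-\frac{q_0}{C_0\sqrt{s_0}}\ge g-\omega(g+d)\ge(1-1/\Gamma)\,g .
\]
The two bounds give $d^+\le\Gamma g^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:switched}]
Choose $C^{\rm crit}$ so that $C^{\rm crit}s_0\ge\Gamma(\Gamma+1)$ throughout the ranges. By duality $J^*$ is a maximum of finitely many linear functions of $b$, so it is bounded for $|b|\le\beta$. By~\eqref{eq:hoff}, the initial distance $d$ is bounded as well. A low enough $U^{\rm crit}$ thus gives $d\le\Gamma g$ initially. By Lemma~\ref{lem:cone} this inequality persists, and so $U\le J^*$ in every cycle.

It follows that $\res(u,U)\ge\res(u,J^*)\ge d/H$. By~\eqref{eq:rho0}, $g\le d+\res(u,U)\le2H\res(u,U)$. Hence $W\le5H^2\res(u,U)^2/\omega$, and Lemma~\ref{lem:diss} gives
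\[
W^+\le\Big(1-\frac{\theta}{15H^2s_0C_0}\Big)W .
\]
The same lemma gives $\|u^+-u\|\le\|u^+-\bar u\|+d\le2\sqrt W$. The steps are therefore summable, and $u$ converges geometrically. In the limit $d=0$ and $U=J^*$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A hardware test problem}

The LP built in~\cite{VB}, following~\cite{TH,KC}, has the constraints
\[
\tfrac5{12}x_1-x_2\le\tfrac{35}{12},\qquad\tfrac52x_1+x_2\le\tfrac{35}2,\qquad-x_1\le5,\qquad x_2\le5 .
\]
Maximizing $x_1$ gives the point $(7,0)$. Assumptions~\ref{as:1} and~\ref{as:2}(a) hold.

Here the bound can be made explicit. Take any circuit with grounded inputs and outputs and no references that is exact at its nominal values. Its marked potentials are $0$, $35/12$, $5$, $7$ and $35/2$. Apply Lemma~\ref{lem:stretch} with $\zeta=2$ on the gap $(5,7)$, $\zeta=-2$ on the next gap, and $\zeta=0$ on the others. The inputs do not move and the first output becomes $7+2t$. With $1\%$ resistors, every such circuit therefore has a worst-case error of at least $0.02$, or about $0.3\%$. This is of the same order as the $0.5\%$ reported in~\cite{VB}.

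\subsection{Division by two}

The problem of maximizing $x$ subject to $2x\le b$ already satisfies both assumptions. Its switched circuit has capacitors $C_1$ and $C_2$ in the constraint loop, and $C_3$ and $C_0$ in the cost loop. When both phases settle completely, one cycle is
\[
q_1=\frac{\max\{2x-b,0\}}{1/C_1+1/C_2},\quad q_0=\frac{\max\{-x-U,0\}}{1/C_3+1/C_0},\quad x^+=x+\frac{q_0-2q_1}{C_1+C_2+C_3},\quad U^+=U+\frac{q_0}{C_0}.
\]
The coefficient $2$ is a count of capacitors, and the capacitances affect only the step sizes. At rest $-U\le x\le b/2$. Lemma~\ref{lem:cone} keeps $U\le-b/2$, which forces $x=b/2$.

\section{Conclusion}\label{sec:concl}

For the LPs of Assumptions~\ref{as:1} and~\ref{as:2}, no steady state circuit of the form~\eqref{eq:ss} with a fixed number of references improves on the resistor tolerance by more than a constant factor in the worst case. Under Gaussian errors, each further bit of accuracy asymptotically multiplies the size of a well posed, regular circuit by four. A passive circuit with a two-phase clock is subject to neither limit.

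Three questions remain open. We do not know whether the bound $\sigma/\sqrt N$ holds without regularity. For LPs that are infeasible for some $b$, Theorem~\ref{th:worst} leaves undecided the case in which every dual feasible basis is a network matrix but $A$ is not. Finally, the switched circuit has not been built. Its rate depends on the Hoffman constant of the LP, and the effect of stray capacitance on its accuracy remains to be studied.

\begin{thebibliography}{99}\small
\bibitem{VB} S.~Vichik and F.~Borrelli, ``A novel method of solving linear programs with an analog circuit,'' arXiv:1305.0853, 2013.
\bibitem{vN} J.~von Neumann, ``Probabilistic logics and the synthesis of reliable organisms from unreliable components,'' in \emph{Automata Studies}, Princeton Univ. Press, 1956.
\bibitem{Dennis} J.~B. Dennis, \emph{Mathematical Programming and Electrical Networks}, MIT Press, 1959.
\bibitem{TH} D.~W. Tank and J.~J. Hopfield, ``Simple `neural' optimization networks: An A/D converter, signal decision circuit, and a linear programming circuit,'' \emph{IEEE Trans. Circuits Syst.}, vol.~33, 1986.
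\bibitem{KC} M.~P. Kennedy and L.~O. Chua, ``Neural networks for nonlinear programming,'' \emph{IEEE Trans. Circuits Syst.}, vol.~35, 1988.
\bibitem{RV} A.~Rodr\'iguez-V\'azquez et al., ``Nonlinear switched-capacitor `neural' networks for optimization problems,'' \emph{IEEE Trans. Circuits Syst.}, vol.~37, 1990.
\bibitem{Khoja} S.~Khoja, K.~Sawant, P.~Jain, S.~Dhople and J.~Poon, ``Automated synthesis of hardware-implementable analog circuits for constrained optimization,'' arXiv:2604.19100, 2026.
\bibitem{Ramesh} N.~Ramesh, R.~Drummond, P.~R. Baldivieso-Monasterios, M.~Jones and Y.~Nie, ``Model predictive control on analogue hardware: A dual-flow approach,'' arXiv:2611.15934, 2026.
\bibitem{Ulmann} B.~Ulmann et al., ``Analog and hybrid computing in the 21st century,'' arXiv:2611.00446, 2026.
\bibitem{Schoeffler} J.~D. Schoeffler, ``The synthesis of minimum sensitivity networks,'' \emph{IEEE Trans. Circuit Theory}, vol.~11, 1964.
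\bibitem{KuhLau} E.~S. Kuh and C.~G. Lau, ``Sensitivity invariants of continuously equivalent networks,'' Memo. ERL-M220, Univ. of California, Berkeley, 1967.
\bibitem{Swamy} M.~N.~S. Swamy, C.~Bhushan and K.~Thulasiraman, ``Bounds on the sum of element sensitivity magnitudes for network functions,'' \emph{IEEE Trans. Circuit Theory}, vol.~19, 1972.
\bibitem{Pelgrom} M.~J.~M. Pelgrom, A.~C.~J. Duinmaijer and A.~P.~G. Welbers, ``Matching properties of MOS transistors,'' \emph{IEEE J. Solid-State Circuits}, vol.~24, 1989.
\bibitem{Sarpeshkar} R.~Sarpeshkar, ``Analog versus digital: Extrapolating from electronics to neurobiology,'' \emph{Neural Computation}, vol.~10, 1998.
\bibitem{Plassche} R.~J. van de Plassche, ``Dynamic element matching for high-accuracy monolithic D/A converters,'' \emph{IEEE J. Solid-State Circuits}, vol.~11, 1976.
\bibitem{Li} P.~W. Li, M.~J. Chin, P.~R. Gray and R.~Castello, ``A ratio-independent algorithmic analog-to-digital conversion technique,'' \emph{IEEE J. Solid-State Circuits}, vol.~19, 1984.
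\bibitem{Seeman} M.~D. Seeman and S.~R. Sanders, ``Analysis and optimization of switched-capacitor DC--DC converters,'' \emph{IEEE Trans. Power Electron.}, vol.~23, 2008.
\bibitem{Pfister} C.-E. Pfister, ``On the symmetry of the Gibbs states in two dimensional lattice systems,'' \emph{Comm. Math. Phys.}, vol.~79, 1981.
\bibitem{BB} H.~H. Bauschke and J.~M. Borwein, ``On projection algorithms for solving convex feasibility problems,'' \emph{SIAM Review}, vol.~38, 1996.
\bibitem{Morrison} D.~D. Morrison, ``Optimization by least squares,'' \emph{SIAM J. Numer. Anal.}, vol.~5, 1968.
\bibitem{Schrijver} A.~Schrijver, \emph{Theory of Linear and Integer Programming}, Wiley, 1986.
\bibitem{Ovch} S.~Ovchinnikov, ``Max-min representation of piecewise linear functions,'' \emph{Beitr\"age Algebra Geom.}, vol.~43, 2002.
\bibitem{Hoffman} A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, 1952.
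\end{thebibliography}

\end{document}
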